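\documentclass[10pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}

\def\A{{\mathcal A}}
\def\B{{\mathcal B}}
\def\I{{\mathcal I}}
\def\L{{\mathcal L}}
\def\R{\hat{\mathcal R}}
\def\S{{\mathcal S}}
\def\T{{\mathcal T}}
\def\V{{\mathcal V}}
\def\X{{\mathcal X}}
\def\Y{{\mathcal Y}}
\def\Z{{\mathcal Z}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\Prox}{Prox}
\DeclareMathOperator*{\argmin}{arg\,min}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]

\title{A Short Proof of the Linear Convergence Rate of\\ Proximal Generalized ADMM}
\author{Claude}
\date{Autonomous unpublished manuscript}

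\begin{document}
\maketitle

\begin{abstract}
The proximal generalized alternating direction method of multipliers (p-GADMM) is a relaxed splitting method for convex composite programming. Wang \& Xiao [{\tt arXiv:2208.08805}] obtained its Q-linear convergence under an error bound, starting from a descent inequality and a convergence theorem of Xiao, Chen \& Li. We give a short self-contained proof of their theorem, with the same weighted distance and the same contraction factor. The observation behind it is that the main part of the weight is one square minus one subgradient pairing. A single elementary identity, used twice, then replaces the estimates of cross terms. The proof also allows semidefinite proximal terms.

\medskip
\noindent\textbf{Key words}: generalized ADMM, semi-proximal terms, error bound, Q-linear convergence.
\end{abstract}

\section{Introduction}

Let $\X$, $\Y$ and $\Z$ be finite-dimensional real inner product spaces. We study the problem
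\begin{equation}\label{prob}
\min_{y\in\Y,\ z\in\Z}\ \big\{f(y)+g(z)\ \big|\ \A^*y+\B^*z=c\big\},
\end{equation}
in which $f$ and $g$ are closed proper convex functions, $\A:\X\to\Y$ and $\B:\X\to\Z$ are linear, and $c\in\X$. Many models of statistical learning have this form \cite{Boyd}. For a penalty $\sigma>0$, the augmented Lagrangian is
\[
\L_\sigma(y,z;x):=f(y)+g(z)-\langle x,\A^*y+\B^*z-c\rangle+\frac{\sigma}{2}\|\A^*y+\B^*z-c\|^2 .
\]

The alternating direction method of multipliers (ADMM) of Glowinski \& Marroco \cite{GM75} and Gabay \& Mercier \cite{GM76} minimizes $\L_\sigma$ in $y$ and in $z$ by turns and then updates $x$. Gabay \cite{Gabay} identified it with Douglas--Rachford splitting on the dual problem. Eckstein \& Bertsekas \cite{EB} recognized that splitting as a proximal point algorithm (PPA), and so obtained a generalized ADMM with a relaxation factor $\rho\in(0,2)$. Positive definite proximal terms were introduced by Eckstein \cite{Eck}, and semidefinite ones by Fazel et al.\ \cite{Fazel}. The p-GADMM of Xiao, Chen \& Li \cite{XCL} combines the two devices: it relaxes all three variables and centers the proximal terms at the relaxed points.

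Han, Sun \& Zhang \cite{HSZ} derived a Q-linear rate for the method of \cite{Fazel} from calmness of the inverse Karush--Kuhn--Tucker (KKT) mapping. Wang \& Xiao \cite[Theorem 3.2]{WX} carried this approach over to p-GADMM. Their theorem says that the squared distance to the solution set, weighted by a $5\times5$ block operator $\Xi$, eventually contracts by an explicit factor. The proof takes its descent inequality and the convergence of the iterates from \cite[Lemma 5.2, Theorem 5.1]{XCL}. Those results are prepared in turn by three relations for cross terms \cite[Lemma 5.1]{XCL}.

Another line of work treats such methods as a PPA with a semidefinite preconditioner, in the sense of Bredies et al.\ \cite{BCLN}. Sun et al.\ \cite{SYZZ} showed that p-GADMM is of this type. Linear rates for the semidefinite PPA under metric subregularity are given by Evens et al.\ \cite{EPLP}, Li, Rockafellar \& Sun \cite{LRS} and Alcantara \cite{Alc}; see also \cite{DLY} for ADMM on conic programs. That theory measures contraction in the seminorm of the preconditioner. It does not state the inequality of \cite{WX}, which concerns a different sequence and a different weight.

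This paper proves the theorem of \cite{WX} directly from the optimality conditions of the subproblems. Apart from three evident nonnegative terms, the quadratic form of $\Xi$ equals
\[
\Phi(\nu)=\rho^{-1}|P\nu|^2-2F(\nu).
\]
Here $P$ is a linear map under which a whole iteration becomes a single step $s\mapsto s-\rho d$, and $F$ is the pairing that the monotonicity of $\partial f$ makes nonnegative. Evaluating $\Phi$ on the error, and on the difference of two consecutive iterates, gives the descent inequality. No cross term has to be estimated separately, and global convergence follows from the same lemma as the rate.

The simplification lies in this use of $\Phi$, and the other ingredients are known. The vector $P\nu$ extends the Douglas--Rachford variable of \cite{Gabay,EB} and corresponds to the reduced variable of \cite{BCLN,SYZZ}. Identity \eqref{id} below is the usual one for the relaxed PPA. Comparing subgradients at consecutive iterates is a classical step for ADMM, also taken in \cite{XCL}. Our residual estimate is that of \cite[Lemma 3.1]{WX}, which we reprove by the same argument, and we combine it with the error bound as in \cite{HSZ,WX}.

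Section \ref{sec2} fixes the notation and discusses the error bound. Section \ref{sec3} contains the proof and a corollary on calmness. Section \ref{sec4} concludes.

\section{Preliminaries}\label{sec2}

\subsection{Notation and basic concepts}

For a self-adjoint operator $\mathcal G\succeq0$, put $\|w\|_{\mathcal G}:=\langle w,\mathcal Gw\rangle^{1/2}$ and let $\dist_{\mathcal G}$ be the distance in this seminorm. Note that $\|\mathcal Gw\|^2\le\|\mathcal G\|\,\|w\|_{\mathcal G}^2$. Fix self-adjoint operators $\Sigma_f,\Sigma_g\succeq0$, possibly zero, such that
\begin{equation}\label{mono}
\langle\xi-\xi',y-y'\rangle\ge\|y-y'\|^2_{\Sigma_f},\qquad
\langle\eta-\eta',z-z'\rangle\ge\|z-z'\|^2_{\Sigma_g}
\end{equation}
whenever $\xi\in\partial f(y)$, $\xi'\in\partial f(y')$, $\eta\in\partial g(z)$ and $\eta'\in\partial g(z')$. The mapping $\Prox_f=(\I+\partial f)^{-1}$ is nonexpansive, and $y=\Prox_f(y+\xi)$ for $\xi\in\partial f(y)$. Hence
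\begin{equation}\label{prox}
\|y-\Prox_f(y+w)\|\le\|\xi-w\|\qquad\forall\,\xi\in\partial f(y),\ w\in\Y,
\end{equation}
and likewise for $g$. The KKT system of \eqref{prob} reads
\begin{equation}\label{kkt}
\A x\in\partial f(y),\qquad \B x\in\partial g(z),\qquad \A^*y+\B^*z=c.
\end{equation}

\begin{assumption}\label{ass1}
System \eqref{kkt} has a solution.
\end{assumption}

Following \cite{WX}, we work with vectors $\nu=(x,y,u,z,v)\in\V:=\X\times\Y\times\Y\times\Z\times\Z$ and set
\begin{align*}
\bar\Theta&:=\{(x,y,0,z,0)\mid (x,y,z)\text{ solves \eqref{kkt}}\},\\
\R(\nu)&:=\big(\A^*y+\B^*z-c,\ \ y-\Prox_f(y+\A x),\ \ 0,\ \ z-\Prox_g(z+\B x),\ \ 0\big).
\end{align*}
Let $\Pi\nu:=(x,y,0,z,0)$. The KKT mapping $\R$ is continuous, $\R(\nu)=\R(\Pi\nu)$, and $\R(\nu)=0$ exactly when $\Pi\nu\in\bar\Theta$.

\subsection{Error bounds and calmness}\label{sec22}

The hypothesis of \cite[Assumption 3.1]{WX} is that, for some $\lambda>0$,
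\begin{equation}\label{eb}
\dist(\nu,\bar\Theta)\le\lambda\|\R(\nu)\|
\end{equation}
for all $\nu$ near a point $\bar\nu\in\bar\Theta$. It is called calmness there. In the usual sense \cite{DR}, however, calmness of $\R^{-1}$ at $0$ for $\bar\nu$ with modulus $\lambda$ amounts to
\begin{equation}\label{calm}
\dist(\Pi\nu,\bar\Theta)=\dist\big(\nu,\R^{-1}(0)\big)\le\lambda\|\R(\nu)\|\qquad\text{for all $\nu$ near $\bar\nu$}.
\end{equation}
The two conditions differ because $\R$ ignores $u$ and $v$. Indeed, \eqref{eb} fails at $\bar\nu+(0,0,u,0,v)$ whenever $(u,v)\neq0$, so it cannot hold on a full neighborhood unless $\Y$ and $\Z$ are trivial.

We cover both meaningful readings. Theorem \ref{main} requires \eqref{eb} only at the iterates, which is all that the proof in \cite{WX} uses, and gives exactly the factor stated there. Corollary \ref{cor} requires only \eqref{calm} and gives a modified factor. Example \ref{ex} shows that some modification is then necessary.

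\section{Linear convergence rate}\label{sec3}

We state the method with the indexing of \cite{WX}.

\medskip
\hrule
\smallskip
\noindent\textbf{Algorithm 1} (p-GADMM)

\smallskip
\noindent\textbf{Step 0.} Take $\sigma>0$, $\rho\in(0,2)$, $(\tilde x^0,\tilde y^0,\tilde z^1)\in\X\times\dom f\times\dom g$, and self-adjoint operators $\S\succeq0$ on $\Y$ and $\T\succeq0$ on $\Z$ with
\begin{equation}\label{pd}
\Sigma_f+\S+\sigma\A\A^*\succ0,\qquad \Sigma_g+\T+\sigma\B\B^*\succ0 .
\end{equation}
\textbf{Step 1.} For $k=0,1,2,\dots$, compute
\begin{subequations}
\begin{align}
y^k&:=\argmin_y\ \L_\sigma(y,\tilde z^{k+1};\tilde x^k)+\tfrac12\|y-\tilde y^k\|_\S^2,\label{ay}\\
x^k&:=\tilde x^k-\sigma(\A^*y^k+\B^*\tilde z^{k+1}-c),\label{ax}\\
z^{k+1}&:=\argmin_z\ \L_\sigma(y^k,z;x^k)+\tfrac12\|z-\tilde z^{k+1}\|_\T^2,\label{az}\\
(\tilde x^{k+1},\tilde y^{k+1},\tilde z^{k+2})&:=(1-\rho)(\tilde x^k,\tilde y^k,\tilde z^{k+1})+\rho\,(x^k,y^k,z^{k+1}).\label{ar}
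\end{align}
\end{subequations}
\hrule
\medskip

Condition \eqref{pd} comes from \cite{XCL} and is automatic in the setting $\S,\T\succ0$ of \cite{WX}. It makes both subproblems strongly convex, so the iterates are well defined. For $k\ge1$ put
\[
u^k:=\tilde y^k-y^k,\qquad v^k:=\tilde z^k-z^k,\qquad \nu^k:=(x^k,y^k,u^k,z^k,v^k).
\]
The constants and the weight of \cite{WX} are
\begin{gather*}
\kappa:=\max\big\{\|\S\|,\ 3\|\T\|,\ 3(2-\rho)^2\sigma^2\|\B\|^2,\ 3(1-\rho)^2\sigma^2\|\B\|^2+1\big\},\\
\mu:=\min\big\{1,\ \tfrac12\sigma,\ \sigma\rho^{-1}(2-\rho)\big\},\\
\Xi:=\frac1\rho\left(\begin{smallmatrix}
\sigma^{-1}\I&(1-\rho)\A^*&0&0&0\\
(1-\rho)\A&\ \sigma\A\A^*+\S+2\rho\Sigma_f\ &(1-\rho)\S&0&0\\
0&(1-\rho)\S&\S&0&0\\
0&0&0&\ \T+2\rho\Sigma_g\ &(1-\rho)\T\\
0&0&0&(1-\rho)\T&(1-\rho)^2\T
\end{smallmatrix}\right)+\frac{(2-\rho)\sigma}{2}\,\vartheta\vartheta^*,
\end{gather*}
where $\vartheta^*\nu:=\A^*y+\B^*z$.

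We begin by rewriting $\Xi$. On $\X\times\Y\times\Z$ consider the semi-inner product
\[
[(x,y,z),(x',y',z')]:=\sigma^{-1}\langle x,x'\rangle+\langle y,\S y'\rangle+\langle z,\T z'\rangle,\qquad |s|^2:=[s,s].
\]
Expanding $|s-\rho d|^2$ shows that, for all $s$ and $d$,
\begin{equation}\label{id}
\rho^{-1}|s|^2-2[d,s-d]=\rho^{-1}|s-\rho d|^2+(2-\rho)|d|^2 .
\end{equation}
For $\nu=(x,y,u,z,v)$ define
\[
P\nu:=\big(x+\sigma\A^*y,\ y+u,\ z+(1-\rho)v\big),\qquad Q\nu:=(\sigma\A^*y,\ u,\ 0),\qquad F(\nu):=\langle\A x+\S u,y\rangle .
\]
Since $F(\nu)=[Q\nu,P\nu-Q\nu]$, a first use of \eqref{id} gives
\begin{equation}\label{phi}
\Phi(\nu):=\rho^{-1}|P\nu|^2-2F(\nu)=\rho^{-1}|P\nu-\rho Q\nu|^2+(2-\rho)|Q\nu|^2 .
\end{equation}
Written out, $\rho\Phi(\nu)=\sigma^{-1}\|x\|^2+\sigma\|\A^*y\|^2+\|y\|_\S^2+\|u\|_\S^2+2(1-\rho)F(\nu)+\|z+(1-\rho)v\|_\T^2$. Comparing with the entries of $\Xi$, we find
\begin{equation}\label{xi}
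\|\nu\|_\Xi^2=\Phi(\nu)+2\|y\|_{\Sigma_f}^2+2\|z\|_{\Sigma_g}^2+\tfrac12(2-\rho)\sigma\|\A^*y+\B^*z\|^2 .
\end{equation}
In particular $\Xi\succeq0$. Moreover, $\|\cdot\|_\Xi$ \emph{is a norm on the subspace} $\Pi\V$.\footnote{It is asserted in \cite{WX} that $\Xi\succ0$ on all of $\V$ when $\S,\T\succ0$. This can fail, since the last block row of $\Xi$ vanishes for $\rho=1$. We do not need it.} To see this, let $u=0$, $v=0$ and $\|\nu\|_\Xi=0$. Then $|Q\nu|=|P\nu|=0$ by \eqref{phi}, so $\A^*y$, $x$, $\S y$ and $\T z$ vanish. By \eqref{xi}, so do $\Sigma_fy$, $\Sigma_gz$ and $\B^*z$. Now \eqref{pd} gives $\nu=0$.

One lemma contains all the estimates that we need. For $k\ge1$ let
\begin{gather*}
r^k:=\A^*y^k+\B^*z^k-c,\qquad a^k:=\A^*(y^{k-1}-y^k),\\
D_k:=\tfrac12\sigma\|r^k\|^2+\|u^k\|_\S^2+\|v^k\|_\T^2+\sigma\rho^{-1}(2-\rho)\|a^k\|^2 .
\end{gather*}

\begin{lemma}\label{lem}
For every $k\ge1$ and every $\bar\nu=(\bar x,\bar y,0,\bar z,0)\in\bar\Theta$,
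\begin{align}
\|\nu^k-\bar\nu\|_\Xi^2&\ge\|\nu^{k+1}-\bar\nu\|_\Xi^2+(2-\rho)D_{k+1},\label{descent}\\
\|\R(\nu^{k+1})\|^2&\le\kappa\mu^{-1}D_{k+1}.\label{res}
\end{align}
\end{lemma}

\begin{proof}
Write $r,a,u,v$ for $r^{k+1},a^{k+1},u^{k+1},v^{k+1}$, and put $h:=\A^*y^k+\B^*z^{k+1}-c=r+a$. A subscript $e$ denotes the difference from $\bar\nu$ or from its corresponding component. In view of \eqref{ax}, the optimality conditions of \eqref{ay} and \eqref{az} are
\begin{equation}\label{opt}
\A x^j+\S u^j\in\partial f(y^j)\quad(j=k,k+1),\qquad \eta:=\B(x^k-\sigma h)+\T v\in\partial g(z^{k+1}).
\end{equation}
Thus \eqref{mono} and \eqref{kkt} give
\begin{equation}\label{three}
F(\nu^k-\nu^{k+1})\ge0,\qquad F(\nu_e^{k+1})\ge\|y_e^{k+1}\|_{\Sigma_f}^2,\qquad G:=\langle\eta-\B\bar x,z_e^{k+1}\rangle\ge\|z_e^{k+1}\|_{\Sigma_g}^2 .
\end{equation}

By \eqref{ax} and \eqref{ar}, $P\nu^k=(\tilde x^k-\sigma(\B^*\tilde z^{k+1}-c),\,\tilde y^k,\,\tilde z^{k+1})$. This is an affine function of the triple that is relaxed in \eqref{ar}. Therefore
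\begin{equation}\label{step}
P\nu^{k+1}=P\nu^k-\rho d,\qquad d:=P\nu^k-\big(x^k-\sigma(\B^*z^{k+1}-c),\,y^k,\,z^{k+1}\big)=(\sigma h,\,u^k,\,v).
\end{equation}
Let $s:=P\nu_e^k$. As $\A^*\bar y+\B^*\bar z=c$, we have $s-d=(x_e^k-\sigma\B^*z_e^{k+1},\,y_e^k,\,z_e^{k+1})$ and $h=\A^*y_e^k+\B^*z_e^{k+1}$. Hence
\[
[d,s-d]=\langle h,\,x_e^k-\sigma\B^*z_e^{k+1}\rangle+\langle\S u^k,y_e^k\rangle+\langle\T v,z_e^{k+1}\rangle=F(\nu_e^k)+G .
\]
Since $s-\rho d=P\nu_e^{k+1}$, a second use of \eqref{id} yields the equality
\begin{equation}\label{energy}
\Phi(\nu_e^k)=\Phi(\nu_e^{k+1})+2F(\nu_e^{k+1})+2G+(2-\rho)|d|^2 .
\end{equation}
Next evaluate \eqref{phi} at $\Delta:=\nu^k-\nu^{k+1}$. We have $P\Delta=\rho d$, $Q\Delta=(\sigma a,\,u^k-u,\,0)$ and $F(\Delta)\ge0$, so
\begin{equation}\label{dbound}
|d|^2\ge\rho^{-1}\Phi(\Delta)=|(\sigma r,u,v)|^2+\rho^{-1}(2-\rho)|Q\Delta|^2\ge\tfrac12\sigma\|r\|^2+D_{k+1}.
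\end{equation}
Insert \eqref{three} and \eqref{dbound} into \eqref{energy}. By \eqref{xi} and $r=\A^*y_e^{k+1}+\B^*z_e^{k+1}$, the result is $\Phi(\nu_e^k)\ge\|\nu_e^{k+1}\|_\Xi^2+(2-\rho)D_{k+1}$. This proves \eqref{descent}, because $\|\nu_e^k\|_\Xi^2\ge\Phi(\nu_e^k)$.

The first component of \eqref{step} reads $x^k-x^{k+1}+\sigma a=\rho\sigma h$. With $h=r+a$, it gives $\eta-\B x^{k+1}=\T v-(1-\rho)\sigma\B r-(2-\rho)\sigma\B a$. By \eqref{prox} and \eqref{opt},
\begin{align*}
\|\R(\nu^{k+1})\|^2&\le\|r\|^2+\|\S u\|^2+\|\T v-(1-\rho)\sigma\B r-(2-\rho)\sigma\B a\|^2\\
&\le\kappa\big(\|r\|^2+\|u\|_\S^2+\|v\|_\T^2+\|a\|^2\big)\le\kappa\mu^{-1}D_{k+1},
\end{align*}
where the second inequality uses $\|w_1+w_2+w_3\|^2\le3\sum_i\|w_i\|^2$.
\end{proof}

The rate requires the following condition at a point $\bar\nu\in\bar\Theta$.

\begin{assumption}\label{ass2}
There are $\lambda,\varepsilon>0$ such that \eqref{eb} holds at every iterate $\nu=\nu^k$ with $\|\nu^k-\bar\nu\|\le\varepsilon$.
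\end{assumption}

\begin{theorem}\label{main}
Under Assumption \ref{ass1}, the sequence $\{\nu^k\}$ of Algorithm 1 converges to a point $\bar\nu\in\bar\Theta$. If Assumption \ref{ass2} holds at this point, then there is $\bar\kappa\ge1$ such that
\begin{equation}\label{rate}
\dist_\Xi^2(\nu^{k+1},\bar\Theta)\le\alpha\,\dist_\Xi^2(\nu^k,\bar\Theta)\qquad\forall\,k\ge\bar\kappa,
\end{equation}
where
\[
\alpha:=\frac1{1+\beta},\qquad \beta:=\frac{(2-\rho)\mu}{\lambda^2\kappa\,\lambda_{\max}(\Xi)} .
\]
\end{theorem}

\begin{proof}
By \eqref{descent}, $D_k\to0$ and $\|\nu^k-\nu'\|_\Xi$ converges for each $\nu'\in\bar\Theta$. Since
\begin{equation}\label{gap}
\|\nu^k-\Pi\nu^k\|_\Xi^2=\rho^{-1}\big(\|u^k\|_\S^2+(1-\rho)^2\|v^k\|_\T^2\big)\le\rho^{-1}D_k,
\end{equation}
the numbers $\|\Pi\nu^k-\nu'\|_\Xi$ converge too. As $\|\cdot\|_\Xi$ is a norm on $\Pi\V$, the sequence $\{\Pi\nu^k\}$ has a cluster point $\bar\nu$. This point lies in $\bar\Theta$, because $\R(\Pi\nu^k)\to0$ by \eqref{res}. Taking $\nu'=\bar\nu$ shows that $\Pi\nu^k\to\bar\nu$. By \eqref{ar}, $u^{k+1}=(1-\rho)u^k+(y^k-y^{k+1})$, where $|1-\rho|<1$ and the last term tends to zero. So $u^k\to0$, and likewise $v^k\to0$. Thus $\nu^k\to\bar\nu$.

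Put $\delta_k:=\dist_\Xi(\nu^k,\bar\Theta)$. Taking infima over $\bar\Theta$ in \eqref{descent} gives
\begin{equation}\label{dd}
\delta_k^2\ge\delta_{k+1}^2+(2-\rho)D_{k+1}\qquad\forall\,k\ge1 .
\end{equation}
For large $k$, Assumption \ref{ass2} applies to $\nu^{k+1}$, and \eqref{res} yields
\[
\delta_{k+1}^2\le\lambda_{\max}(\Xi)\,\lambda^2\|\R(\nu^{k+1})\|^2\le\beta^{-1}(2-\rho)D_{k+1}.
\]
Hence $\delta_k^2\ge(1+\beta)\delta_{k+1}^2$, which is \eqref{rate}.
\end{proof}

For $\S,\T\succ0$ this gives \cite[Theorem 3.2]{WX}. The last assertion there, that \eqref{rate} holds with some $\zeta\in[\alpha,1)$ in place of $\alpha$, follows with $\zeta=\alpha$.

The same estimates handle calmness in the usual sense and give a rate from the first iteration. Robinson \cite{Rob} proved that a piecewise polyhedral mapping, that is, one whose graph is a finite union of convex polyhedra, is calm at every point of its graph. The next result therefore applies whenever $\R$, and with it $\R^{-1}$, is piecewise polyhedral.

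\begin{corollary}\label{cor}
Let Assumption \ref{ass1} hold, and let \eqref{calm} hold with $\lambda>0$ at the limit $\bar\nu$ of $\{\nu^k\}$. Then \eqref{rate} holds for some $\bar\kappa\ge1$ with $\beta$ replaced by
\[
\beta':=\Big(\beta^{-1/2}+\big(\rho(2-\rho)\big)^{-1/2}\Big)^{-2}.
\]
Furthermore, there is $\zeta\in(0,1)$ with $\dist_\Xi^2(\nu^{k+1},\bar\Theta)\le\zeta\dist_\Xi^2(\nu^k,\bar\Theta)$ for all $k\ge1$.
\end{corollary}

\begin{proof}
The triangle inequality and \eqref{gap} give
\begin{equation}\label{tri}
\delta_{k+1}\le\lambda_{\max}(\Xi)^{1/2}\dist(\Pi\nu^{k+1},\bar\Theta)+(D_{k+1}/\rho)^{1/2}.
\end{equation}
For large $k$, the first term on the right is at most $((2-\rho)D_{k+1}/\beta)^{1/2}$, by \eqref{calm} and \eqref{res}. So $\beta'\delta_{k+1}^2\le(2-\rho)D_{k+1}$, and \eqref{dd} proves the first claim.

Consider one of the finitely many remaining $k$. If $D_{k+1}>0$, then $\delta_{k+1}<\delta_k$ by \eqref{dd}. If $D_{k+1}=0$, then $\Pi\nu^{k+1}\in\bar\Theta$ by \eqref{res}, and $\delta_{k+1}=0$ by \eqref{tri}. Each of these steps thus contracts by a factor less than one. Take for $\zeta$ the largest of these factors and $(1+\beta')^{-1}$.
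\end{proof}

We close the section by showing that the two readings of the error bound do need different factors.

\begin{example}\label{ex}
Let $\X=\Y=\Z=\mathbb R$, $\A=\B=0$, $c=0$, $f=g$ the absolute value, and $\Sigma_f=\Sigma_g=0$. Near the origin $\R(\nu)=(0,y,0,z,0)$, so \eqref{calm} holds at $\bar\nu=0$ with $\lambda=1$. Choose $\sigma=8$, $\rho=1/2$ and $\S=\T=1/8$. Then $\kappa=\mu=1$ and $\lambda_{\max}(\Xi)=3/8$, so $\alpha=1/5$. Starting from $(\tilde x^0,\tilde y^0,\tilde z^1)=(0,1,0)$, the algorithm produces $\nu^k=(0,0,2^{-k},0,0)$. Hence $\delta_{k+1}^2/\delta_k^2=1/4>\alpha$ for every $k\ge1$, and \eqref{calm} alone does not imply \eqref{rate} with the factor $\alpha$.

If $f$ is changed to $f(y)=y^2/2$, then $u^k=8y^k$ and $\|\R(\nu^k)\|^2=(y^k)^2/4$. Assumption \ref{ass2} now holds with $\lambda=2\sqrt{65}$, so it is not vacuous.
\end{example}

\section{Conclusion}\label{sec4}

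We have proved the Q-linear convergence theorem of Wang \& Xiao \cite{WX}, with its original weight and factor, from the monotonicity of $\partial f$ and $\partial g$, the nonexpansiveness of their proximal mappings, and identity \eqref{id}. Neither the analysis of \cite{XCL} nor a convergence theorem for the PPA is used. In the variable $P\nu$, the relaxed points, which \cite{WX} names as the main obstacle, reduce to the single update \eqref{step}. The positive definiteness of $\S$ and $\T$ required in \cite{WX} turns out to be unnecessary, since condition \eqref{pd} suffices.

\end{document}
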